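# Convergence of randomized relative localization in large and infinite sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gossip algorithm for relative localization of Ravazzi, Frasca, Tempo and Ishii, in which each sensor averages its oscillating state over its own updates. For uncorrelated noise and bounded initial error, we bound from above and below the worst-case distance between the estimated offset of two sensors and its least-squares value. The bounds hold on every finite graph and on every infinite graph on which the algorithm is well defined, with constants that depend only on the gain. They are governed by how fast random walks from the two sensors become indistinguishable.

On infinite graphs, for independent noise with a bounded moment of order above two, we obtain exact criteria for almost sure convergence. The offsets converge from every bounded initial error if and only if all bounded harmonic functions are constant, and the limit is then the least-squares estimate. From an initial error that vanishes at infinity, the individual estimates converge if and only if the graph is transient. For bounded degrees, we also classify the invariant laws with bounded mean-square residuals, and the families of finite networks on which the offsets of neighbors converge in a time independent of the size.

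## 1 Introduction

In relative localization, the nodes of a graph estimate unknown values from noisy measurements of their differences along the edges. Ravazzi, Frasca, Tempo and Ishii [1] analyzed an algorithm for this task that needs no common clock. Random pairs of neighbors correct their states, and each node averages the values it has held. On a fixed finite graph these averages converge almost surely to the least-squares solution.

Dispensing with a clock matters most in very large networks, about which a theorem for a fixed graph says little. A sensor needs to know how long it must wait, and whether this time grows when distant sensors are added. In the limit, the question is whether the algorithm works on an infinite network. We answer these questions in terms of the potential theory of the graph.

### 1.1 State of the art

The algorithm was introduced in [2] and placed in a general framework in [3]. Other asynchronous methods converge exponentially [4, 5], and gossip averaging can be accelerated [6]. These results concern finite graphs, and their rates involve global quantities such as the spectral gap. Size-independent times are known for the synchronous gradient method, for the error averaged over the nodes and over a random prior [7]. Barooah and Hespanha defined the optimal linear estimator on infinite graphs and identified its variance with an effective resistance [8, 9]; see [10] for group-valued measurements.

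Without measurements, the dynamics is the averaging process. Its convergence on infinite graphs from i.i.d. initial values is studied in [11, 12]. Transience is known to govern the harness process, which receives fresh noise at each update [13]. Harmonic functions are known to index the invariant laws of the voter and symmetric exclusion processes [14]. Here the noise is frozen and inconsistent around cycles, so the same errors drive the state forever.

### 1.2 Contribution

We prove a two-sided error bound whose constants depend neither on the size of the graph nor on its degrees (Theorem 2). Under the noise assumption (N2) below, we then determine on which infinite graphs the conclusion of [1] holds (Theorems 3 and 4). Convergence of offsets, convergence of positions, and agreement with least squares correspond to three different properties of the graph. Uncorrelated noise, as assumed in [1], does not suffice for almost sure convergence (Proposition 5). For bounded degrees, we characterize the scalable families of finite graphs (Corollary 6) and the equilibria with bounded mean-square residuals (Theorem 7).

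The main step compares the clock-free average with the averaged gradient flow, uniformly over all graphs. It starts from a self-bounding variance estimate of a type used for stochastic gradient descent [15] and for the averaging process [16]. The link between bounded harmonic functions and the merging of random walks is classical [17, Ch. 14].

### 1.3 Organization of the paper

Section 2 sets up the estimation problem. Section 3 gives the algorithm and the results, and Section 4 contains the proofs. Section 5 lists open questions.

## 2 The problem of relative localization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected, simple, locally finite graph with $N\in[2,\infty]$ nodes and degrees $d_u$. Write $\mathbf 1_u$ for the indicator vector of $u$ and $\|\cdot\|$ for the $\ell^2$ norm. Orient the edges arbitrarily. The incidence matrix $A$ has rows $a_e=\mathbf 1_u-\mathbf 1_v$ for $e=(u,v)$, and $L=A^\top A$.

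The unknown vector is $\bar x\in\mathbb R^{\mathcal V}$, and the measurements are $b=A\bar x+\eta$. We use two assumptions on the noise.

- **(N1)** The $\eta_e$ are centered and uncorrelated, with variance $\sigma^2>0$.
- **(N2)** In addition, they are independent and $\sup_e\mathbb E|\eta_e|^p<\infty$ for some $p>2$.

A function $h$ is *harmonic* if $Lh=0$. The graph is *Liouville* if every bounded harmonic function is constant. It is *transient* or *recurrent* according to the behavior of its simple random walk. Recurrent graphs are Liouville.

Fix an exhaustion of $\mathcal G$ by finite connected induced subgraphs $\mathcal G_n$, with matrices $A_n,L_n$. The following facts are in [17, Ch. 2 and 9].

**Lemma 1 (Currents).**

1. The vectors $A_nL_n^\dagger(\mathbf 1_u-\mathbf 1_v)$ converge in $\ell^2(\mathcal E)$ to the *free current* $i_{uv}$. The resistance $R_{uv}=\|i_{uv}\|^2$ is at most the distance from $u$ to $v$.
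2. Let the *wired current* $i^{\rm w}_{uv}$ be the least-norm solution of $A^\top i=\mathbf 1_u-\mathbf 1_v$. Then $i^{\rm w}_{uv}=i_{uv}$ for all $u,v$ if and only if every harmonic $h$ with $\|Ah\|<\infty$ is constant.
3. If $\mathcal G$ is transient, $A^\top i=\mathbf 1_u$ has a least-norm solution $i_u\in\ell^2(\mathcal E)$.

The least-squares estimate $x^\star$ is defined, up to an additive constant, by
$$x^\star_u-x^\star_v=\bar x_u-\bar x_v+\langle i_{uv},\eta\rangle .$$
On a finite graph this is $L^\dagger A^\top b$. On an infinite graph it is the mean-square limit of the finite estimates, as in [8]. In both cases
$$Lx^\star=A^\top b,\qquad \mathbb E(b-Ax^\star)_e^2\le\sigma^2. \tag{1}$$

## 3 Algorithm description and main results

Fix a gain $\gamma\in(0,1)$. Each edge $e$ rings at the times of a rate-one Poisson process $\Pi_e$. These processes are independent of each other and of $\eta$. Let $r(t)=b-Ax(t)$ be the residual. When $e=(u,v)$ rings,
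$$x_u\leftarrow x_u+\gamma r_e,\qquad x_v\leftarrow x_v-\gamma r_e. \tag{2}$$
Let $s_1<s_2<\cdots$ be the update times of $u$, and $\kappa_u(t)$ their number up to time $t$. The output of $u$ is
$$\tilde x_u(t)=\frac1{\kappa_u(t)}\sum_{s_k\le t}x_u(s_k),$$
with $\tilde x_u(t)=x_u(0)$ before the first update. The nodes do not know $t$. On a finite graph the ringing edges form an i.i.d. uniform sequence, so this is the algorithm of [1].

We call $\mathcal G$ *admissible* if, for all $u$ and $t$, almost surely only finitely many nodes are joined to $u$ by a path whose edges ring at increasing times in $[0,t]$. Then $x_u(t)$ is determined by finitely many updates. It suffices that the edges ringing in some short interval form only finite clusters. Counting paths shows that this holds for graphs of bounded degree and, almost surely, for the components of a homogeneous Poisson geometric graph. **All graphs below are admissible.**

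Except in the discussion of equilibria, the initial error $y=x(0)-\bar x$ is deterministic and bounded. This covers $x(0)=0$ with bounded $\bar x$, and also unbounded $\bar x$ with a coarse initial guess.

Let $P_t$ be the transition matrix of the walk that crosses each edge at rate $\gamma$. Define
$$Q_t=\frac1t\int_0^tP_s\,ds,\qquad \delta_{uv}(t)=\tfrac12\|Q_t(\mathbf 1_u-\mathbf 1_v)\|_1,\qquad \Gamma_u(t)=\gamma\int_0^t\Big(P_s(u,u)-\frac1N\Big)ds .$$
Thus $\delta_{uv}(t)$ is the total variation distance between walks from $u$ and $v$, observed at a uniform time in $[0,t]$. The worst-case error of the offset is
$$\mathrm{Err}_{uv}(t)=\sup_{\|y\|_\infty\le B}\Big(\mathbb E\big[\tilde x_u(t)-\tilde x_v(t)-(x_u^\star-x_v^\star)\big]^2\Big)^{1/2}.$$
Throughout, $C$ denotes constants that depend only on $\gamma$.

**Theorem 2 (Size-free error bounds).** *Assume (N1). For all $u,v$ and $t\ge1$,*
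$$2B\delta_{uv}(t)-\varepsilon\ \le\ \mathrm{Err}_{uv}(t)\ \le\ 2B\delta_{uv}(t)+\sigma\sqrt{R_{uv}\,\delta_{uv}(t)}+\varepsilon,$$
*where*
$$\varepsilon=C(B+\sigma)\sqrt{\frac{\Gamma_u(t)+\Gamma_v(t)}{t}}\le 2C(B+\sigma)\,t^{-1/4}.$$

**Theorem 3 (Almost sure convergence of offsets).** *Let $\mathcal G$ be infinite and assume (N2).*

1. *If $\mathcal G$ is Liouville, then for every bounded $y$ and all $u,v$, almost surely $\tilde x_u(t)-\tilde x_v(t)\to x_u^\star-x_v^\star$.*
2. *Otherwise there are an edge $(u,v)$ and a bounded $y$ for which $\tilde x_u(t)-\tilde x_v(t)$ almost surely has no limit.*

**Theorem 4 (Almost sure convergence of positions).** *Let $\mathcal G$ be infinite, assume (N2), and let $y$ vanish at infinity. The following hold almost surely.*

1. *If $\mathcal G$ is transient, then $\tilde x_u(t)\to\bar x_u+\langle i_u,\eta\rangle$ for all $u$.*
2. *If $\mathcal G$ is recurrent, then $\limsup\tilde x_u(t)=+\infty$ and $\liminf\tilde x_u(t)=-\infty$ for all $u$.*
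3. *In both cases $\tilde x_u(t)-\tilde x_v(t)\to\bar x_u-\bar x_v+\langle i^{\rm w}_{uv},\eta\rangle$ for all $u,v$.*

*The limits in item 3 are almost surely the offsets of $x^\star$ if and only if every harmonic $h$ with $\|Ah\|<\infty$ is constant.*

Standard examples [17] separate the three properties. In the table, $T$ is the 3-regular tree, and the last two columns refer to $y$ vanishing at infinity.

| Graph | Offsets converge for all bounded $y$ | Positions converge | Limit offsets are those of $x^\star$ |
|---|---|---|---|
| $\mathbb Z,\ \mathbb Z^2$ | yes | no | yes |
| $\mathbb Z^d,\ d\ge3$ | yes | yes | yes |
| $T\times\mathbb Z$ | no | yes | yes |
| $T$ | no | yes | no |

**Proposition 5 ((N1) is not enough).** *There are a recurrent tree of bounded degree, an edge $(u,v)$ and a noise satisfying (N1) such that, for $y=0$, the offset $\tilde x_u(t)-\tilde x_v(t)$ almost surely has no limit.*

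An infinite graph is a *local limit* of a family $\mathcal F$ if each of its balls is isomorphic, as a rooted graph, to a ball of the same radius in a member of $\mathcal F$.

**Corollary 6 (Scalable families).** *Let $\mathcal F$ be a family of finite connected graphs with a common degree bound. Assume (N1), and fix $\sigma$ and $B>0$. Then $\mathrm{Err}_{uv}(t)\to0$ uniformly over all edges of all graphs in $\mathcal F$ if and only if every local limit of $\mathcal F$ is Liouville.*

*If this condition fails, there is $\varepsilon_0>0$ with the following property. For every radius $\ell$, some edge $(u,v)$ of a member of $\mathcal F$ is such that every estimator of $x^\star_u-x^\star_v$ that uses the data only through $A^\top b$ within distance $\ell$ of $u$ has root-mean-square error at least $\varepsilon_0$, for some $\bar x$ with $\|\bar x\|_\infty\le B$.*

The last statement applies to any fixed number of steps of the Jacobi, gradient or Chebyshev iteration.

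This criterion can reverse the ranking given by the spectral gap. On a discrete torus, the displacement of the walk in a given direction contains an independent Poisson summand of mean $\gamma t$. Hence $\delta_{uv}(t)\le C/\sqrt t$ for neighbors, and $\mathrm{Err}_{uv}(t)\le C(B+\sigma)t^{-1/4}$ on all tori, including arbitrarily long rings. Cubic expanders of growing girth have $T$ as a local limit, so they admit no such uniform bound.

Finally we describe the persistent oscillations. An *equilibrium* is a law of a pair $(b,X)$ that is preserved by (2) and satisfies $\sup_e\mathbb E(b-AX)_e^2<\infty$. A *critical law* is a law of a pair $(b,H)$ with $LH=A^\top b$ almost surely and $\sup_e\mathbb E(b-AH)_e^2<\infty$. In both cases $b$ has its given distribution. By (1), the law of $(b,x^\star)$ is critical.

**Theorem 7 (Equilibria).** *Let $\mathcal G$ be infinite and of bounded degree, and assume (N1).*

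1. *Started from an equilibrium, $\tilde x(t)$ converges almost surely to a limit $H$. Passing to the law of $(b,H)$ is a bijection from equilibria to critical laws. For finitely supported $g$,*
$$\mathbb E\langle g,X-H\rangle^2\le\frac{\gamma\,\|g\|^2}{2(1-\gamma)}\,\sup_e\mathbb E(b-AH)_e^2 .$$
2. *If $\mathcal G$ is Liouville and $y$ is bounded, the finite-dimensional laws of $Ax(t)$ converge to those of $AX$, where $X$ is the equilibrium associated with $x^\star$.*

## 4 Ergodicity analysis

For a process $w$, write $[w]_t=\frac1t\int_0^tw(s)\,ds$. We take $\|y\|_\infty\le B$ and put $M=B+\sigma$. Only (N1) is assumed unless stated otherwise.

### 4.1 The gradient flow and reduction to finite graphs

Follow the rings backward in time from $u$, crossing each ringing edge with probability $\gamma$. This produces the walk $P_t$, which by admissibility does not explode. Hence $P_t$ is symmetric and stochastic, and $P_t=e^{-\gamma tL}$ on $\ell^2$, where $L$ is the Friedrichs extension from finitely supported functions [18]. If $\mathcal G$ is infinite, $L$ has no kernel in $\ell^2$, so $Q_t\to0$ strongly.

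Put $F_t=\gamma\int_0^tP_s\,ds$, so that $LF_t=I-P_t$, and take a measurable version of
$$m_u(t)=\bar x_u+(P_ty)_u+\langle AF_t\mathbf 1_u,\eta\rangle .$$
On a finite graph, $m$ is the solution of the gradient flow $\dot m=\gamma A^\top(b-Am)$ with $m(0)=x(0)$. For finitely supported $g$, let $j_t^g=\frac1t\int_0^tAF_sg\,ds$. Then
$$\langle g,[m]_t-\bar x\rangle=\langle Q_tg,y\rangle+\langle j^g_t,\eta\rangle,\qquad A^\top j_t^g=g-Q_tg. \tag{3}$$
Let $\mu_g$ be the spectral measure of $L$ at $g$, and $\nu_g(d\lambda)=\lambda^{-1}\mu_g(d\lambda)$ on $(0,\infty)$. For $g=\mathbf 1_u$,
$$\|AF_t\mathbf 1_u\|^2=\int(1-e^{-\gamma t\lambda})^2d\nu_g\le\int(1-e^{-\gamma t\lambda})\,d\nu_g=\Gamma_u(t)\le t. \tag{4}$$

Now run the algorithm on $\mathcal G_n$ with the same clocks and noise. Almost surely, for large $n$, the trajectory and the counter of $u$ on $[0,t]$ agree with those on $\mathcal G$. Non-explosion gives $P^n_s\mathbf 1_u\to P_s\mathbf 1_u$ in $\ell^1$, so $\Gamma^n_u(t)\to\Gamma_u(t)$ and $\delta^n_{uv}(t)\to\delta_{uv}(t)$. The vectors $A_nF^n_t\mathbf 1_u$ converge entrywise to $AF_t\mathbf 1_u$. Their norms converge as well, because
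$$\|A_nF_t^n\mathbf 1_u\|^2=\langle F^n_t\mathbf 1_u,\ \mathbf 1_u-P^n_t\mathbf 1_u\rangle .$$
So they converge in $\ell^2$. Consequently the approximations of $j_t^g$ converge in $\ell^2$, and those of $m_u(t)$ and $[m_u]_t$ converge in mean square. By Fatou's lemma and Lemma 1, **it suffices to prove Lemmas 8 and 9 on finite graphs.**

**Lemma 8.**

1. *$\Gamma_u(t)\le2\sqrt t$ for all $t$, and $1/d_u\le C\,\Gamma_u(t)$ for $t\ge1$.*
2. *For $g=\mathbf 1_u-\mathbf 1_v$, we have $\|i_{uv}-j_t^g\|^2\le R_{uv}\delta_{uv}(t)$.*
3. *For $g=\mathbf 1_u$, we have $\|j^g_t\|_\infty\le1$.*

*Proof.* 1. Let $f=F_t\mathbf 1_u-\gamma t/N$ and $\Gamma=\Gamma_u(t)$. Then $f_u=\Gamma$, and the spectral theorem gives $\|Af\|^2\le\Gamma$ and $\|f\|^2\le t\Gamma$. Since $f$ sums to zero, a simple path joins $u$ to a node where $f\le0$. Telescoping $(f_+)^2$ along this path gives
$$\Gamma^2\le2\|f\|\,\|Af\|\le2\sqrt t\,\Gamma .$$
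On $(0,\infty)$, the measure $\mu_{\mathbf 1_u}$ has mass at least $1/2$ and first moment $d_u$. Jensen's inequality gives $P_s(u,u)-1/N\ge\frac12e^{-2\gamma d_us}$. Integrating over $[0,1]$ yields the second bound.

2. Let $\phi=L^\dagger g$. Then $i_{uv}-j^g_t=AL^\dagger Q_tg$, so
$$\|i_{uv}-j_t^g\|^2=\langle Q_tg,L^\dagger Q_tg\rangle\le\langle Q_tg,\phi\rangle .$$
By the maximum principle, $\max\phi-\min\phi=\phi_u-\phi_v=R_{uv}$. The vector $Q_tg$ sums to zero and has $\ell^1$ norm $2\delta_{uv}(t)$. The claim follows.

3. Write $j_t^g=Af$. Across the boundary of a set $\{f\ge c\}$, every edge carries an outward flow. By (3), the total outflow is the sum of $\mathbf 1_u-Q_t\mathbf 1_u$ over the set, which is at most 1. Every edge with nonzero flow lies on such a boundary. ∎

### 4.2 Comparison of the algorithm with the gradient flow

**Lemma 9.** *Let $z=x-m$. For all $u$, $e$ and $t>0$:*

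- **(a)** $\mathbb Er_e(t)^2+\mathbb Ez_u(t)^2\le CM^2$;
- **(b)** $\mathbb E(x_u(t)-\bar x_u)^2+\mathbb E(m_u(t)-\bar x_u)^2\le CM^2(1+\Gamma_u(t))$;
- **(c)** $\mathbb E[z_u]_t^2\le CM^2\,\Gamma_u(t)/t$;
- **(d)** $\mathbb E(\tilde x_u(t)-[m_u]_t)^2\le CM^2\,\Gamma_u(t)/t$, *provided $t\ge1$.*

*Proof.* We prove (a) and (b) for arbitrary clock rates $c_e\in[\frac12,1]$, because this is needed for (d). Let $D=\operatorname{diag}(c_e)$. In this part, $P_t$, $F_t$ and $\Gamma_u$ are defined from $A^\top DA$, and $m$ solves $\dot m=\gamma A^\top D(b-Am)$.

Let $\hat\Pi_e(t)=\Pi_e(t)-c_et$. Rule (2) reads
$$dx=\gamma A^\top D(b-Ax)\,dt+\gamma\sum_ea_e\,r_e(t-)\,d\hat\Pi_e .$$
Hence
$$z(t)=\gamma\sum_e\int_0^tP_{t-s}a_e\;r_e(s-)\,d\hat\Pi_e(s). \tag{5}$$
Put $K=\sup_{e,\,s\le t}\mathbb Er_e(s)^2$. This is finite, since an update increases $\|x\|_\infty$ by at most $\|b\|_\infty$. The isometry for compensated Poisson integrals gives
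$$\mathbb E\langle g,z(t)\rangle^2=\gamma^2\int_0^t\sum_ec_e(AP_{t-s}g)_e^2\;\mathbb Er_e(s)^2\,ds\le\frac\gamma2K\|g\|^2, \tag{6}$$
because $\frac{d}{ds}\|P_sg\|^2=-2\gamma\sum_ec_e(AP_sg)_e^2$.

The residual of the flow is
$$b-Am(t)=-AP_ty+D^{-1/2}e^{-\gamma tD^{1/2}AA^\top D^{1/2}}D^{1/2}\eta .$$
The matrix acting on $\eta$ has norm at most $\sqrt2$, so each entry has second moment at most $4B^2+2\sigma^2$. Moreover $r=(b-Am)-Az$ and $\mathbb E[z\mid\eta]=0$. Applying (6) with $g=a_e$ yields
$$K\le4B^2+2\sigma^2+\gamma K .$$
Since $\gamma<1$, this proves (a). Next, $m_u(t)-\bar x_u=(P_ty)_u+\langle DAF_t\mathbf 1_u,\eta\rangle$. As in (4), its second moment is at most $B^2+\sigma^2\Gamma_u(t)$, and $\Gamma_u(t)\le t$. This gives (b).

We return to unit rates. Integrating (5) in time,
$$t\,[z_u]_t=\sum_e\int_0^t(AF_{t-s}\mathbf 1_u)_e\;r_e(s-)\,d\hat\Pi_e(s).$$
By (4), the second moment is at most $Kt\,\Gamma_u(t)$. This is (c).

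For (d), put $w=x_u-\bar x_u$, $\tilde w=\tilde x_u(t)-\bar x_u$, $\kappa=\kappa_u(t)$ and $n=d_ut\ge1$. The value of $w$ after one update is its value just before the next. Therefore
$$\kappa\tilde w=w(t)-w(0)+U(t)+n[w]_t,\qquad U(t)=\int_0^tw(s-)\,\big(d\kappa_u(s)-d_u\,ds\big). \tag{7}$$
Let $\beta=[m_u]_t-\bar x_u$, which is independent of the clocks. Then
$$\kappa(\tilde w-\beta)=w(t)-w(0)+U(t)+n[z_u]_t-(\kappa-n)\beta .$$
By (b), (c) and Lemma 8,
$$\mathbb E\big[(\tilde w-\beta)^2;\ \kappa\ge n/2\big]\le CM^2\Big(\frac{1+\Gamma_u(t)}{n}+\frac{\Gamma_u(t)}t\Big)\le CM^2\frac{\Gamma_u(t)}t .$$

On the complementary event we change measure. Let $\mathbb E'$ denote expectation when the edges at $u$ ring at rate $1/2$. For $Y\ge0$ determined by the history up to time $t$,
$$\mathbb E[Y;\ \kappa<n/2]\le2^{n/2}\,\mathbb E[2^{-\kappa}Y]=(2/e)^{n/2}\,\mathbb E'Y .$$
We always have $\tilde w^2\le w(t)^2+\int_0^tw(s-)^2d\kappa_u(s)$. So (b), for the modified rates, gives $\mathbb E'(\tilde w-\beta)^2\le CM^2n^2$. This event thus contributes at most $CM^2/n\le CM^2\Gamma_u(t)/t$. ∎

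*Proof of Theorem 2.* Let $g=\mathbf 1_u-\mathbf 1_v$. By (3),
$$\sup_{\|y\|_\infty\le B}\mathbb E\langle g,[m]_t-x^\star\rangle^2=4B^2\delta_{uv}(t)^2+\sigma^2\|j^g_t-i_{uv}\|^2 .$$
Apply Lemma 8, Lemma 9(d) and the triangle inequality in $L^2$. ∎

The update times of a node are random and correlated with its state. The next lemma handles them on any admissible graph.

**Lemma 10.**

1. *Let $w$ be right-continuous, constant between the updates of $u$, and adapted to a filtration for which the clocks are Poisson processes. Suppose $\mathbb Ew(t)^2=O(\sqrt{1+t})$. Then its average $\tilde w(t)$ over the updates of $u$ satisfies $\tilde w(t)-[w]_t\to0$ almost surely.*
2. *If $\sup_t\mathbb E\zeta(t)^2<\infty$ and $\mathbb E[\zeta]_t^2=O(t^{-1/2})$, then $[\zeta]_t\to0$ almost surely.*

*Proof.* 1. We have $\int_0^\infty(1+s)^{-7/4}\,\mathbb Ew(s)^2ds<\infty$. This has three almost sure consequences.

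- The martingale $\int(1+s)^{-1}dU$ is bounded in $L^2$, so $U(t)=o(t)$ by Kronecker's lemma.
- The series $\sum_kw(s_k-)^2/(1+s_k)^2$ converges. Since $s_{k+1}/s_k\to1$, we get $w(t)=o(t)$.
- We have $\int_0^tw^2=O(t^{7/4})$, so $[w]_t=O(t^{3/8})$.

Also $\kappa_u(t)-d_ut=o(t^{5/8})$. Identity (7) now gives $\kappa_u(t)(\tilde w(t)-[w]_t)=o(t)$.

2. Both $[\zeta]_{k^3}$ and $k^{-3}\int_{k^3}^{(k+1)^3}|\zeta|$ have summable second moments, so both tend to zero almost surely. ∎

By Lemmas 8 and 9, we may take $w=x_u-\bar x_u$ and $\zeta=z_u$. With (3), this gives, for every finitely supported $g$,
$$\langle g,\tilde x(t)-\bar x\rangle=\langle Q_tg,y\rangle+S_g(t)+o(1)\quad\text{almost surely.} \tag{8}$$
Here $S_g(t)$ is the version of $\langle j_t^g,\eta\rangle$ defined by (3). It is continuous for $t>0$.

### 4.3 Almost sure convergence

We treat the two terms of (8) in turn. For the first, let $g=\mathbf 1_u-\mathbf 1_v$. If $f$ is finitely supported, then $Q_tLf=(f-P_tf)/(\gamma t)$. If $h$ is harmonic and $\|h\|_\infty\le1$, then $h$ evaluated along the walk is a bounded martingale, so $Q_th=h$. Hence
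$$|h_u-h_v|\ \le\ 2\delta_{uv}(t)\ \le\ \|g-Lf\|_1+\frac{2\|f\|_1}{\gamma t}. \tag{9}$$
The annihilator in $\ell^\infty$ of the vectors $Lf$ is the space of bounded harmonic functions. On a Liouville graph, the Hahn–Banach theorem therefore puts $g$ in their $\ell^1$ closure, and $\delta_{uv}(t)\to0$.

**Lemma 11.** *Let $\mathcal G$ be infinite, and let $g\ne0$ be finitely supported with $\nu_g$ finite. Then $j_t^g$ converges in $\ell^2$ to the least-norm solution $j$ of $A^\top j=g$, and $\|j\|^2$ is the mass of $\nu_g$. Under (N2), $S_g(t)\to\langle j,\eta\rangle$ almost surely.*

*Proof.* For $\lambda>0$, the function $q_t(\lambda)=\frac1t\int_0^te^{-\gamma s\lambda}ds$ decreases strictly in $t$ from 1 to 0. So
$$V(t):=\|j_t^g\|^2=\int(1-q_t)^2d\nu_g$$
increases continuously and strictly to the mass of $\nu_g$. For $s<t$,
$$\|j^g_t-j^g_s\|^2=\int(q_s-q_t)^2d\nu_g\le V(t)-V(s).$$
Thus $j_t^g$ has a limit $j$, and $A^\top j=g$ by (3). This limit lies in the closure of the gradients of finitely supported functions. It is therefore orthogonal to every $\ell^2$ solution of $A^\top i=0$, so it has least norm.

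Set $S_g(\infty)=\langle j,\eta\rangle$. Under (N2), the Marcinkiewicz–Zygmund inequality gives a constant $K_p$ with
$$\mathbb E|S_g(t)-S_g(s)|^p\le K_p\,(V(t)-V(s))^{p/2},\qquad 1\le s<t\le\infty .$$
Use $V$ as the time parameter. Since $p/2>1$, Kolmogorov's criterion provides a continuous version on the closed interval $[V(1),V(\infty)]$. As $S_g$ is already continuous at finite times, it coincides with this version, and hence converges. ∎

For $g=\mathbf 1_u-\mathbf 1_v$, Lemma 8 shows that $V$ is bounded. So Lemma 11 applies, with $j=i^{\rm w}_{uv}$. If $\mathcal G$ is Liouville, Lemma 8 also gives $j=i_{uv}$. For $g=\mathbf 1_u$, the mass of $\nu_g$ is $\Gamma_u(\infty)$, which is finite exactly when $\mathcal G$ is transient.

*Proof of Theorem 3.* Item 1 follows from (8), from $\delta_{uv}(t)\to0$, and from Lemma 11.

For item 2, take a harmonic $h$ with $\|h\|_\infty\le1$ and an edge with $h_u\ne h_v$. Suppose that $\langle Q_tg,y\rangle$ converged for every $y\in\ell^\infty$. By Schur's theorem, a weakly Cauchy sequence in $\ell^1$ converges in norm. So $(Q_kg)_{k\in\mathbb N}$ would converge in $\ell^1$ to its entrywise limit, which is zero. This contradicts (9). Hence for some bounded $y$ the first term of (8) has no limit, while the second converges almost surely. ∎

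*Proof of Theorem 4.* The probability vector $Q_t\mathbf 1_u$ tends to zero entrywise, so $(Q_ty)_u\to0$. Items 1 and 3 follow from (8) and Lemma 11. The limit in item 3 differs from $x^\star_u-x^\star_v$ by a variable with second moment $\sigma^2\|i^{\rm w}_{uv}-i_{uv}\|^2$. Lemma 1 then gives the last assertion.

Let $\mathcal G$ be recurrent and $g=\mathbf 1_u$. Then $V(t)\to\infty$, while $\sum_e|j^g_t(e)|^p\le V(t)$ by Lemma 8. By Lyapunov's theorem, $S_g(t)/(\sigma\sqrt{V(t)})$ is asymptotically standard normal. Hence the event that $\limsup_{k\in\mathbb N}S_g(k)=+\infty$ has probability at least $1/2$. Since $\|j_t^g\|_\infty\le1$, changing finitely many $\eta_e$ does not affect this event. By Kolmogorov's zero-one law it has probability one. The same argument applies to $-S_g$, and (8) gives item 2. ∎

*Proof of Corollary 6.* By Theorem 2, uniform convergence of the error is equivalent to uniform convergence of $\delta_{uv}(t)$ to zero.

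Suppose that all local limits are Liouville, but that $\delta_{u_kv_k}(t_k)\ge\epsilon>0$ for some edges of members of $\mathcal F$, with $t_k\to\infty$. The degrees are bounded, so along a subsequence the balls of each radius around these edges stabilize. They define a graph which is finite or a local limit, and is Liouville in either case. On it, choose a finitely supported $f$ with $\|g-Lf\|_1\le\epsilon$. For large $k$, we can copy $f$ to the $k$-th graph. Then (9) gives $2\epsilon\le\epsilon+o(1)$, a contradiction.

Conversely, let a local limit carry a harmonic $h$ with $\|h\|_\infty\le1$ and $h_u\ne h_v$ on an edge. For fixed $t$, the power series of $Q_t$ in $L$ converges in $\ell^1$ operator norm, uniformly under the degree bound. So $\delta_{uv}(t)$ is a limit of the corresponding quantities in $\mathcal F$. By (9), their supremum is at least $|h_u-h_v|/2$ for every $t$.

For the last statement, copy $h$ onto a ball of radius $\ell+1$ in a member of $\mathcal F$, and extend it by zero. The two vectors $\bar x=\pm Bh$ produce the same $A^\top b$ within distance $\ell$ of $u$. The corresponding values of $x^\star_u-x^\star_v$ differ by $2B|h_u-h_v|$. Take $\varepsilon_0=B|h_u-h_v|$. ∎

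*Proof of Proposition 5.* We use Tandori's theorem [19]: if $\alpha_k>0$ is nonincreasing and $\sum\alpha_k^2\log^2k=\infty$, there is an orthonormal sequence of random variables $\phi_k$ such that $\sum\alpha_k\phi_k$ diverges almost surely.

*The tree.* Take two copies of the spherically symmetric tree with $n_l=2^{\lfloor\log_2l\rfloor}$ nodes at level $l\ge1$. Join their roots $u,v$ by an edge, and let $g=\mathbf 1_u-\mathbf 1_v$. Make each node of level $l$ the root of an additional binary tree of depth $h_l\le\infty$. All degrees are at most 5. If every $h_l$ is finite, the graph is recurrent, because $\sum1/n_l=\infty$.

At *stage $k$*, the depth $h_l$ is finite exactly for $l<3k$. An infinite binary tree has resistance 1. So at stage $k$ the resistance from a root to infinity, within its own half, is
$$\rho_k=\sum_{l\le3k}\frac1{n_l}+\frac{\theta_k}{n_{3k}},\qquad 0\le\theta_k\le1,$$
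whatever the finite depths are. Thus $\rho_{k+1}-\rho_k\ge1/(6k)$ and $\rho_k=O(\log(k+1))$. By Lemma 11, the mass of $\nu_g$ at stage $k$ is $W_k=2\rho_k/(1+2\rho_k)$. For a small $c>0$ we therefore have
$$W_{k+1}-W_k\ge2\alpha_k^2,\qquad \alpha_k=\frac{c}{\sqrt k\,\log(k+1)} .$$
Put $\epsilon_k=\alpha_k^2/4$, which is summable.

We choose the depths inductively, starting from $h_1=h_2=0$. At stage $k$, pick successively:

- $\lambda_k>0$, smaller than its predecessor, with $\nu_g(0,\lambda_k)\le\epsilon_k$;
- $t_k\ge k$ with $q_{t_k}(\lambda_k)\le\epsilon_k$;
- $\lambda_k'\in(0,\lambda_k)$ with $q_{t_k}(\lambda'_k)\ge1-\epsilon_k$.

Avoid the atoms of $\nu_g$ in these choices. The moments of $\mu_g$ are determined by balls around $u$. So, if all remaining depths are large enough, both $\nu_g[\lambda_k,\infty)$ and $\nu_g[\lambda_k',\infty)$ stay within $2\epsilon_k$ of $W_k$. Impose this lower bound on all later depths, and choose $h_{3k},h_{3k+1},h_{3k+2}$ finite.

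On the final graph, let $J_k=AL^{-1}\mathbf 1_{[\lambda_k,\infty)}(L)g$. The increments $I_k=J_{k+1}-J_k$ are orthogonal, with $\|I_k\|\ge\alpha_k$ and $\sum\|I_k\|^2\le1$. Also $\|j^g_{t_k}-J_k\|^2\le5\epsilon_k$.

*The noise.* Take independent fair signs $\omega_0,\omega_1,\dots$, independent of the $\phi_k$, and set
$$\Phi(I_k)=\omega_0\alpha_k\phi_k+(\|I_k\|^2-\alpha_k^2)^{1/2}\,\omega_k .$$
Using further independent signs, extend $\Phi$ to a linear isometry from $\ell^2(\mathcal E)$ into the centered random variables. Then $\eta_e=\Phi(\mathbf 1_e)$ satisfies (N1) with $\sigma=1$.

The series of the second summands above converges almost surely, so $\Phi(J_k)$ diverges almost surely. The differences $S_g(t_k)-\Phi(J_k)$ have summable second moments. Hence $S_g(t_k)$ has no finite limit, and it has no infinite limit because it is bounded in $L^2$. Conclude by (8). ∎

### 4.4 Equilibria

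*Proof of Theorem 7.* Let $\Delta$ bound the degrees. The matrix $I-L/\Delta$ is stochastic, and $P_t$ is a mixture of its powers with Poisson weights $\pi_k$ of mean $\gamma\Delta t$. So the absolute row and column sums of $LP_t$ are at most
$$\Delta\sum_k|\pi_k-\pi_{k-1}|,\quad\text{which tends to }0\text{ as }t\to\infty. \tag{10}$$
Let $\mathcal X$ be the Banach space of random fields with norm $\sup_u\|\cdot_u\|_{L^2}$. The operator $L$ is bounded on $\mathcal X$.

Take clocks on all of $\mathbb R$. For a predictable edge field $\xi$ with $|\xi|^2:=\sup_e\operatorname*{ess\,sup}_t\mathbb E\xi_e(t)^2<\infty$, define
$$\mathcal T\xi(t)=\gamma\sum_e\int_{-\infty}^tP_{t-s}a_e\;\xi_e(s)\,d\hat\Pi_e(s).$$
Right-continuous processes enter such integrals through their left limits. As in (6),
$$\mathbb E\langle g,\mathcal T\xi(t)\rangle^2\le\tfrac\gamma2|\xi|^2\|g\|^2,\qquad |A\mathcal T\xi|\le\sqrt\gamma\,|\xi| . \tag{11}$$
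By the stochastic Fubini theorem, $Z=\mathcal T\xi$ has a version that satisfies, entry by entry,
$$dZ=-\gamma LZ\,dt+\gamma\sum_ea_e\xi_e\,d\hat\Pi_e . \tag{12}$$
The rings after time 0 contribute at most $|\xi|^2\Gamma_u(t)/t$ to $\mathbb E[Z_u]_t^2$, as in Lemma 9(c). The earlier rings contribute at most $\frac\gamma2|\xi|^2P_{2s}(u,u)$ to $\mathbb EZ_u(s)^2$, and hence at most $|\xi|^2\Gamma_u(2t)/t$ to $\mathbb E[Z_u]_t^2$. By Lemmas 8 and 10,
$$[Z_u]_t\to0\quad\text{almost surely.} \tag{13}$$

*From equilibria to critical laws.* Extend an equilibrium to a stationary process $x(t)$, $t\in\mathbb R$, whose future clocks are independent of $b$ and of the past. Put $H(t)=x(t)-\mathcal Tr(t)$. Subtracting (12) from the equation for $x$ gives
$$\dot H=\gamma A^\top(b-AH)=:Y .$$
Since $b-AH=r+A\mathcal Tr$, the process $Y$ is bounded in $\mathcal X$. It satisfies $\dot Y=-\gamma LY$, so $LY(t)=LP_{t-s}Y(s)$. Letting $s\to-\infty$ and using (10), we get $LY=0$. Thus $Y$ is constant in time and $H(t)=H(0)+tY$. The variables $H_u(t)$, $t\in\mathbb R$, are tight, so $Y=0$.

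Hence $H$ is constant in time and the law of $(b,H)$ is critical. This pair is determined by the arbitrarily remote past, so it is independent of the clocks. By (13) and Lemma 10 with $w=x_u-H_u$, we have $\tilde x(t)\to H$ almost surely.

*Injectivity.* The residual solves
$$r=(b-AH)-A\mathcal Tr. \tag{14}$$
By (11), this equation has a unique solution with $|r|<\infty$, obtained by iteration from zero. That solution depends only on $(b,H)$ and the clocks. So the law of $(b,H)$ determines the law of $(b,X)$. The two terms on the right of (14) are orthogonal in $L^2$, which gives $(1-\gamma)|r|^2\le\sup_e\mathbb E(b-AH)_e^2$. With (11), this proves the stated inequality.

*Surjectivity.* Given a critical law, take independent clocks, solve (14) by iteration, and set $x=H+\mathcal Tr$. This process is stationary jointly with $b$, and $b-Ax=r$. Applying $A^\top$ to (14) gives $A^\top r=-L\mathcal Tr$. So (12) becomes $dx=\gamma\sum_ea_er_e(t-)\,d\Pi_e$, which is rule (2). As above, the time averages converge to $H$.

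*Item 2.* Let $x$ start from a bounded initial error, and extend its residual $r$ by zero to negative times. By Lemma 9, $|r|<\infty$. By (12), $x-\mathcal Tr$ solves the gradient flow for $t\ge0$. After subtracting $\bar x$, this is a linear equation in $\mathcal X$, so uniqueness gives $x-\mathcal Tr=m$.

For $g=a_e$, we saw after (9) that $g$ is an $\ell^1$ limit of vectors $Lf$. Hence $\|P_tg\|_1\to0$ by (10). Also
$$\|AF_tg-j_t^g\|^2=\int(e^{-\gamma t\lambda}-q_t)^2d\nu_g\to0,$$
and $j_t^g$ tends to the free current. So each entry of $A(x^\star-m(t))$ tends to zero in $L^2$.

Let $r'$ be the stationary residual associated with $x^\star$, driven by the same clocks, and let $\xi=r-r'$. For $t\ge0$,
$$\xi(t)=A(x^\star-m(t))-A\mathcal T\xi(t).$$
Put $K_\infty=\sup_e\limsup_t\mathbb E\xi_e(t)^2<\infty$. The isometry in (6) and the reverse Fatou lemma give $K_\infty\le\gamma K_\infty$, so $K_\infty=0$. Thus each entry of $Ax(t)$ approaches in $L^2$ the corresponding entry of the stationary process $b-r'(t)$. ∎

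## 5 Concluding remarks

For bounded initial errors, the time that two neighboring sensors need to reach their least-squares offset is controlled by the merging of two random walks. Under (N2), the convergence theorem of [1], read up to an additive constant, extends precisely to the Liouville graphs. On the planar grid every offset converges, while every individual estimate oscillates without bound.

Two questions remain open. The first is whether Theorems 3 and 4 hold for i.i.d. noise with only a finite variance, a case that Proposition 5 does not cover. The second is whether a node-based gossip rule can recover $x^\star$ from every bounded initial error on graphs such as $T\times\mathbb Z$. The argument of Corollary 6 shows that such a rule would have to use more of the measurements than $A^\top b$.

## References

[1] C. Ravazzi, P. Frasca, R. Tempo, and H. Ishii, "Almost sure convergence of a randomized algorithm for relative localization in sensor networks," arXiv:1303.2830, 2013.

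[2] C. Ravazzi, P. Frasca, H. Ishii, and R. Tempo, "A distributed randomized algorithm for relative localization in sensor networks," *European Control Conference*, 2013.

[3] C. Ravazzi, P. Frasca, R. Tempo, and H. Ishii, "Ergodic randomized algorithms and dynamics over networks," *IEEE Trans. Control of Network Systems*, vol. 2, 2015.

[4] N. M. Freris and A. Zouzias, "Fast distributed smoothing of relative measurements," *IEEE Conference on Decision and Control*, 2012.

[5] A. Carron, M. Todescato, R. Carli, and L. Schenato, "An asynchronous consensus-based algorithm for estimation from noisy relative measurements," *IEEE Trans. Control of Network Systems*, vol. 1, 2014.

[6] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor, "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip," arXiv:2106.07644, 2021.

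[7] W. S. Rossi, P. Frasca, and F. Fagnani, "Transient and limit performance of distributed relative localization," *IEEE Conference on Decision and Control*, 2012; and "Distributed estimation from relative and absolute measurements," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[8] P. Barooah and J. P. Hespanha, "Estimation from relative measurements: Electrical analogy and large graphs," *IEEE Trans. Signal Processing*, vol. 56, 2008.

[9] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," *IEEE Trans. Information Theory*, vol. 55, 2009.

[10] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, "Group synchronization on grids," arXiv:1706.08561, 2017.

[11] N. Gantert and T. Vilkas, "The averaging process on infinite graphs," arXiv preprint, 2024.

[12] D. Elboim, Y. Peres, and R. Peretz, "The edge-averaging process on graphs with random initial opinions," *Proc. National Academy of Sciences*, 2025.

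[13] P. A. Ferrari and B. M. Niederhauser, "Harness processes and harmonic crystals," *Stochastic Processes and their Applications*, vol. 116, 2006.

[14] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[15] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla, and A. Sidford, "A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares)," *FSTTCS*, 2017.

[16] F. Sau, "Tiny fluctuations of the averaging process around its degenerate steady state," arXiv preprint, 2024.

[17] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[18] M. Keller, D. Lenz, and R. K. Wojciechowski, *Graphs and Discrete Dirichlet Spaces*. Springer, 2021.

[19] K. Tandori, "Über die orthogonalen Funktionen I," *Acta Sci. Math. (Szeged)*, vol. 18, 1957.
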